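\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pn}{\widehat{\mathbb{P}}_n}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hxi}{\widehat{\xi}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\Gap}{\operatorname{Gap}}

\title{\textbf{Two-Stage Wasserstein DRO Is Hard for Random Data:\\ A Sharp Threshold Attained by Scenario-based Regularization}}
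\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient-norm regularization is used as a substitute for Wasserstein Distributionally Robust Optimization (WDRO) because two-stage WDRO is NP-hard. The known hardness proofs choose the data adversarially, whereas in applications the data are random and the radius $\eps$ is small. We determine, up to a factor $d^{o(1)}$, the radius at which WDRO with random data in $\R^d$ becomes intractable. For standard Gaussian data and Euclidean transport cost it is $d^{-1/2}$, for every Wasserstein order $p>1$. For an $L$-Lipschitz loss, Sample Average Approximation is always $\eps L$-optimal for WDRO. Our main theorem states that above the threshold no polynomial-time algorithm improves this bound by any constant factor on two-stage linear programs, unless $\mathrm{NP}=\mathrm{RP}$. Hardness extends to every data distribution with coordinates of moderate size, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. Below the threshold, a gradient penalty at a few scenarios matches the WDRO objective up to an arbitrarily small multiple of $\eps L$, and this accuracy is attained in polynomial time. For the $\ell_r$ ground norm, $r>1$, the threshold is $d^{1/r-1}$. The proof constructs small linear programs that cancel the randomness of the data without weakening the adversary.
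\end{abstract}

\section{Introduction}

Many decisions under uncertainty are modeled by the stochastic program
\[
\min_{x\in\X}\E_{\xi\sim\PP}[F(x,\xi)],
\]
with $\X\subseteq\R^k$ and $\xi\in\R^d$. The distribution $\PP$ is usually known only through an independent sample $\hxi_1,\dots,\hxi_n$, with empirical measure $\Pn$. Sample Average Approximation (SAA) and Wasserstein Distributionally Robust Optimization (WDRO) minimize, respectively,
\[
J_0(x):=\frac1n\sum_{i=1}^nF(x,\hxi_i)
\qquad\text{and}\qquad
J_\eps(x):=\sup_{\mathbb{Q}:\,W_p(\mathbb{Q},\Pn)\le\eps}\E_{\xi\sim\mathbb{Q}}[F(x,\xi)];
\]
see \citet{MEK} and \citet{KSW}. A basic class of losses consists of the \emph{two-stage linear programs}
\begin{equation}\label{eq:LP}
F(x,\xi)=\min_y\{\mathbf{c}^\top y:\ \mathbf{W}y\ge\mathbf{h}+\mathbf{T}x+\mathbf{H}\xi\},
\end{equation}
which we take to have rational coefficients and a finite value for all $(x,\xi)$. For these losses SAA is a linear program when $\X$ is a polytope, while WDRO is NP-hard \citep{HK,Xie}.

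This hardness has prompted a search for tractable surrogates, among them semidefinite approximations \citep{HK} and decision rules \citep{BSS,DH}. \citet{FJ} propose Scenario-Based Regularized SAA (SBR-SAA),
\begin{equation}\label{eq:SBR}
\min_{x\in\X}\ J_0(x)+\eps\hR_m(x),\qquad
\hR_m(x):=\Big(\sum_{j=1}^m\omega_j\|\nabla_\xi F(x,\zeta_j)\|_*^q\Big)^{1/q},
\end{equation}
where the $\zeta_j$ are a few representative or adverse scenarios, the $\omega_j$ are weights, and subgradients are allowed. They use $q=2$ and $q=1$, which correspond to $p=2$ and $p=\infty$. The penalty comes from the first-order expansion of $J_\eps$ at $\eps=0$, known for smooth losses \citep{BDOW} and for piecewise smooth losses \citep{GCK}. \citet{LSS} recently gave a first-order analysis for conic recourse.

These results leave open whether any tractable surrogate can be accurate in high dimension. The expansions fix the loss class and let $\eps\to0$. The hardness proofs make the observations part of the constructed instance. Neither describes a given large program, a random sample, and a radius such as the statistically motivated $\eps\asymp n^{-1/2}$ \citep{BKM,Gao}.

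\begin{example}[Motivating example: randomness appears to remove hardness]\label{ex}
Let $F(\xi)=\max_{v\in\Pi}\langle v,\xi\rangle$ for a polytope $\Pi$, with $p=2$ and Euclidean cost. If all observations equal $0$, then $J_\eps=\eps\max_{v\in\Pi}\|v\|_2$, which is NP-hard to compute. The difficulty is that all vertices of $\Pi$ are tied at the origin. At a standard Gaussian observation the optimal vertex is almost surely unique, and one linear program finds it. A linear change of variables cannot restore the tie: a linear feature of unit norm has noise of size one, and the adversary can move it only by $\eps\ll1$. \hfill$\diamond$
\end{example}

By analogy with the smoothed analysis of the simplex method \citep{ST}, one might expect WDRO to be easy once the radius is much smaller than the noise in the data. We show that this is false. For Gaussian data, a nonlinear construction restores the tie down to radius $d^{-1/2+\gamma}$, for any $\gamma>0$. At that radius the noise vector is $d^{1-\gamma}$ times longer than the adversary's displacement.

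To measure accuracy, let $L>0$ be the Lipschitz modulus of $F$ in $\xi$, uniformly over $x\in\X$, and define
\[
\Gap(x):=\frac{J_\eps(x)-\min_{x'\in\X}J_\eps(x')}{\eps L}.
\]
Since $J_0\le J_\eps\le J_0+\eps L$, every SAA solution has $\Gap\le1$. A surrogate for WDRO should do better than this.

\subsection*{Contributions}

The following statements hold for every order $p\in(1,\infty]$ and every ground norm $\ell_r$ with $r\in(1,\infty]$.
\begin{enumerate}
\item \textbf{Hardness for random data.} Suppose that $\eps\ge d^{1/r-1+\gamma}\,\E\|\xi\|_\infty$. Under standard complexity assumptions, no polynomial-time algorithm guarantees $\Gap\le1-\delta$ on two-stage linear programs, whatever the distribution of the data (Theorem~\ref{thm:hard}). This is the main result. To our knowledge it is the first NP-hardness result for WDRO with a sample drawn independently of the program and a vanishing radius.
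\item \textbf{Linear programs that cancel noise.} We construct convex functions, each given by a linear program of polynomial size, whose gradients are almost orthogonal everywhere and whose values almost coincide at any bounded input fixed in advance (Theorem~\ref{thm:gadget}).
\item \textbf{Optimality of scenario-based regularization.} For Gaussian data and $\eps\ll d^{1/r-1}$, SBR-SAA achieves $\Gap\le\delta$, and so does a polynomial-time algorithm built from the same gradients (Theorem~\ref{thm:easy}). Thus the exponent in Theorem~\ref{thm:hard} is sharp, and gradient regularization covers the whole tractable range of radii up to a factor $d^{o(1)}$. With Euclidean cost and $\eps\asymp n^{-1/2}$, the transition is at $n=d^{1+o(1)}$.
\end{enumerate}

Section~\ref{sec:background} collects background. Section~\ref{sec:threshold} establishes both sides of the threshold. Section~\ref{sec:applications} applies them to Gaussian data and to adverse scenarios. The construction behind Theorem~\ref{thm:gadget} and the proof of Theorem~\ref{thm:easy} are in the Appendix.

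\medskip
\noindent\textbf{Notation.}
We write $[N]=\{1,\dots,N\}$, $\Sigma_N$ for the probability simplex in $\R^N$, and $e_j$ for its vertices. The ground norm is $\|\cdot\|=\|\cdot\|_r$, with $r>1$ rational or infinite. Its dual is $\|\cdot\|_*=\|\cdot\|_s$, where $1/r+1/s=1$. The conjugate of the order $p\in(1,\infty]$ is $q\in[1,\infty)$. Both $p$ and $r$ are fixed. The push-forward of $\mu$ by $\pi$ is $\pi_\#\mu$.

\section{Background on Wasserstein DRO and Hardness of Approximation}\label{sec:background}

We impose no support constraint and describe the ambiguity set through displacements.

\begin{definition}[Wasserstein ball]
A distribution $\mathbb{Q}$ on $\R^d$ satisfies $W_p(\mathbb{Q},\Pn)\le\eps$ if it is the law of $\hxi+h$, where $\hxi\sim\Pn$ and $h$ is a jointly distributed random vector with $(\E\|h\|^p)^{1/p}\le\eps$. For $p=\infty$ the condition is $\|h\|\le\eps$ almost surely. We call such an $h$ \emph{admissible}.
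\end{definition}

For $\delta\in(0,1)$ put $B_\delta:=(4/\delta)^{q-1}\ge1$. Every admissible $h$ satisfies $\E\|h\|\le\eps$ and
\begin{equation}\label{eq:tail}
\E\big[\|h\|\,\mathbf{1}\{\|h\|>B\eps\}\big]\le\delta\eps/4\qquad\text{for all }B\ge B_\delta .
\end{equation}
Indeed, the left side is zero if $p=\infty$. Otherwise it is at most $\eps B^{1-p}$, and $(p-1)(q-1)=1$.

The excluded cases $p=1$ and $r=1$ behave differently. For $p=1$ and losses \eqref{eq:LP}, one has $J_\eps=J_0+\eps L$, so SAA solves WDRO \citep{MEK,HK}. For $r=1$, a ball has only $2d$ vertices, so a convex function is easily maximized over it.

We use two classical results of complexity theory. The first combines the PCP theorem with parallel repetition.

\begin{theorem}[Label Cover; \citealp{ALMSS,Raz}]\label{thm:LC}
For every $\eta>0$ there are an integer $A$ and a polynomial-time algorithm that maps a Boolean formula $\varphi$ to a bipartite multigraph $(U,V,E)$, in which all vertices of $U$ have the same positive degree, and to maps $\pi_e:[A]\to[A]$, $e\in E$, with the following property. Say that a labeling $a:U\cup V\to[A]$ satisfies $e=(u,v)$ if $\pi_e(a_u)=a_v$. If $\varphi$ is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies at most a fraction $\eta$ of them.
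\end{theorem}

\begin{theorem}[\citealp{VV}]\label{thm:VV}
A randomized polynomial-time algorithm maps every unsatisfiable formula to an unsatisfiable formula, and maps every satisfiable formula, with at least inverse polynomial probability, to a formula with exactly one satisfying assignment.
\end{theorem}

\section{A Sharp Computational Threshold}\label{sec:threshold}

\subsection{Formulation of the Random-Data Model}

A \emph{data model} specifies, for each dimension $d$, a distribution $\PP_d$ on $\R^d$, a sample size $1\le n_d\le\mathrm{poly}(d)$, and a rational radius $\eps_d>0$. We require $n_d$ and $\eps_d$ to be computable in time $\mathrm{poly}(d)$.

A program \eqref{eq:LP} is chosen first. Then $n_d$ observations are drawn independently from $\PP_d$. An algorithm receives the program and reads the binary expansions of the entries of the sample. It may be randomized and tailored to the data model. Polynomial time means polynomial in $d$ and in the encoding length of the program. Success probabilities refer to the sample and to the algorithm's coins.

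The model is \emph{samplable} if the first $t$ symbols of all entries of $\xi\sim\PP_d$ can be generated in time $\mathrm{poly}(d,t)$, up to total variation error $1/t$. Standard Gaussian data are samplable.

\subsection{Hardness above the Threshold}

The only condition on the distribution is a bound on the size of its coordinates.

\begin{assumption}\label{ass:hard}
There is $\gamma>0$ such that $\eps_d\ge d^{-1/s+\gamma}\,\E_{\xi\sim\PP_d}\|\xi\|_\infty$ for all large $d$.
\end{assumption}

\begin{theorem}[Hardness for random data]\label{thm:hard}
Fix a data model satisfying Assumption~\ref{ass:hard} and a number $\delta\in(0,1)$. There is a constant $k=k(p,\delta)$ such that, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time algorithm performs either of the following tasks.
\begin{enumerate}
\item[(i)] For every program \eqref{eq:LP} with $\X=\Sigma_k$, return with probability at least $2/3$ a decision $\hat x\in\X$ with $\Gap(\hat x)\le1-\delta$.
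\item[(ii)] For every program \eqref{eq:LP} without first-stage decision, estimate $J_\eps-J_0$ within a fixed constant factor with probability at least $2/3$.
\end{enumerate}
If the model is samplable, the same conclusion holds unless $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

\subsubsection{Preliminary Results}

The proof needs convex functions that are nearly tied at a data point which is unknown when they are constructed. The adversary must still be able to raise each of them in its own direction.

\begin{theorem}[Noise-cancelling convex functions]\label{thm:gadget}
Fix integers $\lambda,\nu\ge1$. For every sufficiently large power of two $M$ there are an integer $d_1\in[M^\lambda,M^{\lambda+1}]$ and a randomized algorithm, with expected running time $\mathrm{poly}(M)$, that constructs functions $G_1,\dots,G_M:\R^{d_1}\to\R$ with the following properties.
\begin{enumerate}
\item[(i)] Each $G_a$ is a maximum of finitely many affine functions, whose slopes form a set $S_a\subseteq\{-1,1\}^{d_1}$. The algorithm outputs a rational system of linear inequalities whose projection is $\{(z,y):y_a\ge G_a(z)\ \forall a\in[M]\}$.
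\item[(ii)] With probability at least $1-M^{-\nu}$,
\[
\langle v,v'\rangle\le\theta_Md_1\qquad\text{for all }a\ne a',\ v\in S_a,\ v'\in S_{a'},
\]
where $\theta_M>0$ is deterministic and tends to zero as $M\to\infty$.
\item[(iii)] For every fixed $z\in[-1,1]^{d_1}$, with probability at least $1-M^{-\nu}$,
\[
\max_aG_a(z)-\min_aG_a(z)\le M^2 .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:gadget}. For comparison, two linear functions with orthogonal $\pm1$ slopes differ by about $\sqrt{d_1}$ at a random point of the cube. In (iii) the difference is at most $d_1^{2/\lambda}$, and $\lambda$ is arbitrary.

The second ingredient is a gap version of norm maximization. Deriving such gaps from two-prover games is a known technique \citep{FL,BR,Brieden}. We prove the form that we need.

\begin{lemma}\label{lem:polytope}
For every $\eta>0$ there are an integer $A$ and a polynomial-time algorithm that maps a formula $\varphi$ to a nonempty polytope $\Pi\subseteq(\Sigma_A)^N$, given as the projection of a system of linear inequalities, such that:
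\begin{enumerate}
\item[(i)] if $\varphi$ is satisfiable, then $\Pi$ contains a point $(e_{a_1},\dots,e_{a_N})$;
\item[(ii)] otherwise, $\sum_{u=1}^N\|\mu_u\|_2^2\le\eta N$ for every $\mu\in\Pi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:LC} and identify $U$ with $[N]$. Let $\Pi$ consist of the $(\mu_u)_{u\in U}$ for which there are $\mu_v\in\Sigma_A$, $v\in V$, with $(\pi_e)_\#\mu_u=\mu_v$ on every edge $e=(u,v)$. A labeling that satisfies all edges gives (i).

For (ii), label the vertices independently according to $\mu$. The edge $e=(u,v)$ is satisfied with probability
\[
\sum_a\mu_u(a)\mu_v(\pi_e(a))\ge\sum_a\mu_u(a)^2 .
\]
Averaging over the edges gives (ii), since the degrees in $U$ are equal.

If $\Pi$ is empty, which linear programming detects, then $\varphi$ is unsatisfiable. Replace $\Pi$ by the single point at which every $\mu_u$ is uniform. Then (ii) holds because $1/A\le\eta$: uniformly random labels satisfy each edge with probability $1/A$.
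\end{proof}

\subsubsection{The Reduction}

We turn $k$ formulas into $k$ losses that nearly agree on the sample. The adversary can substantially raise only those that come from satisfiable formulas. The first-stage decision divides a protection budget among the losses, so a good decision reveals which formula is satisfiable.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\textbf{Step 1: Parameters.}
Set
\[
B=\lceil B_\delta\rceil,\qquad k_0=\lceil8B/\delta\rceil,\qquad k=4k_0,\qquad\lambda=\lceil7/\gamma\rceil,\qquad\nu=2,
\]
and choose $\eta>0$ with $(2\eta)^{1/\max\{s,2\}}\le\delta/4$.

Given formulas $\varphi_1,\dots,\varphi_k$, Lemma~\ref{lem:polytope} yields polytopes $\Pi_j\subseteq(\Sigma_A)^{N_j}$. Put $N=N_1\cdots N_k$, which is polynomially bounded because $k$ is constant. Repeating each point of $\Pi_j$ a total of $N/N_j$ times preserves the conclusions of the lemma. We may therefore assume that $\Pi_j\subseteq(\Sigma_A)^N$ for all $j$.

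Let $M$ be the smallest power of two that exceeds both $N$ and a sufficiently large constant. In particular $M\ge A$ and $\theta_M\le\eta$. Take $d_1$ and $G_1,\dots,G_M$ from Theorem~\ref{thm:gadget}, and set
\[
d=M^{\lambda+2},\qquad d_0=Nd_1\in[d/M^2,d],\qquad L=d_0^{1/s},\qquad\eps=\eps_d,\qquad n=n_d.
\]
Compute an integer $L_0\in[L/2,L]$ and let $\kappa=\eps L_0/M^4$. Since $d^{1/s}\le M^2L$ and $d^\gamma\ge M^7$,
\begin{equation}\label{eq:kappa}
\eps\,d^{1/s-\gamma}\le 2\kappa/M .
\end{equation}

\medskip\noindent\textbf{Step 2: The program.}
Split the first $d_0$ coordinates of $\xi$ into blocks $\xi^{(1)},\dots,\xi^{(N)}\in\R^{d_1}$. Define
\begin{align*}
g_{u,a}(\xi)&=\kappa\,G_a(\xi^{(u)}/\kappa),\\
f_j(\xi)&=\max_{\mu\in\Pi_j}\sum_{u\in[N]}\sum_{a\in[A]}\mu_u(a)\,g_{u,a}(\xi),\\
F(x,\xi)&=\max_{j\in[k]}\{f_j(\xi)-2B\eps L_0\,x_j\},\qquad\X=\Sigma_k.
\end{align*}
The support function $y\mapsto\max_{\mu\in\Pi_j}\langle\mu,y\rangle$ is nondecreasing in each coordinate. By linear programming duality, its epigraph is the projection of a linear system of polynomial size. Combining these systems with the constraints $y_{u,a}\ge g_{u,a}(\xi)$ from Theorem~\ref{thm:gadget}(i) puts $F$ in the form \eqref{eq:LP}. The construction takes expected polynomial time and does not use the sample.

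\medskip\noindent\textbf{Step 3: Lipschitz moduli.}
Each $f_j$ is a maximum of affine functions. Their slopes $v$ vanish beyond coordinate $d_0$ and have blocks $\sum_a\mu_u(a)v_{u,a}$, with $\mu\in\Pi_j$ and $v_{u,a}\in S_a$. All entries lie in $[-1,1]$, so $\|v\|_s\le L$. Hence $f_j$ and $F(x,\cdot)$ are $L$-Lipschitz.

Suppose that $\varphi_j$ is satisfiable. By Lemma~\ref{lem:polytope}(i), there are labels $a_u$ with
\begin{equation}\label{eq:minorant}
f_j\ge\sum_{u}g_{u,a_u}.
\end{equation}
The slopes of the right side are sign vectors on the first $d_0$ coordinates, so they have dual norm $L$. In this case the Lipschitz modulus of $F(x,\cdot)$ is exactly $L$.

Suppose that $\varphi_j$ is unsatisfiable. On the event of Theorem~\ref{thm:gadget}(ii), the slopes of $f_j$ satisfy
\[
\|v\|_2^2\le d_1\sum_u\big(\|\mu_u\|_2^2+\theta_M\big)\le2\eta d_0 .
\]
Use Jensen's inequality if $s\le2$, and $|v_i|^s\le v_i^2$ if $s\ge2$. In both cases
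\begin{equation}\label{eq:flat}
\|v\|_s\le(2\eta)^{1/\max\{s,2\}}L\le\delta L/4 ,
\end{equation}
so $f_j$ is $(\delta L/4)$-Lipschitz.

\medskip\noindent\textbf{Step 4: The losses are nearly tied on the sample.}
Call $\xi$ \emph{balanced} if $\max_ag_{u,a}(\xi)-\min_ag_{u,a}(\xi)\le\kappa M^2$ for every $u\in[N]$. By Assumption~\ref{ass:hard}, \eqref{eq:kappa} and Markov's inequality, an observation has $\|\hxi_i\|_\infty>\kappa$ with probability at most $2/M$. The sample is independent of the $G_a$, so Theorem~\ref{thm:gadget}(iii) applies conditionally on it. Each observation is therefore unbalanced with probability at most $2/M+N/M^2\le3/M$.

Let $\mathcal{E}$ be the event that Theorem~\ref{thm:gadget}(ii) holds and that at most a fraction $M^{-1/2}$ of the observations are unbalanced. By Markov's inequality,
\[
\Pr(\mathcal{E})\ge1-M^{-2}-3M^{-1/2}\ge0.95 .
\]

\medskip\noindent\textbf{Step 5: A good decision identifies the satisfiable formula.}
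Suppose that $\varphi_j$ is the only satisfiable formula and that $\mathcal{E}$ occurs. Write $\bar f=\max_lf_l$ and $\bar J=\frac1n\sum_i\bar f(\hxi_i)$. By Step~3 and $2L_0\ge L$, for all $\xi$ and $h$,
\[
F(e_j,\xi+h)\le\bar f(\xi)+\max\{L\|h\|-B\eps L,\ \delta L\|h\|/4\}.
\]
Bound the maximum by $L\|h\|\mathbf 1\{\|h\|>B\eps\}+\delta L\|h\|/4$ and apply \eqref{eq:tail}. This gives
\begin{equation}\label{eq:upper}
J_\eps(e_j)\le\bar J+\delta\eps L/2 .
\end{equation}

For a lower bound, let $\xi$ be a balanced observation. Let $v$ be a slope of the right side of \eqref{eq:minorant} that is active at $\xi$, and put $h=\eps v/\|v\|_r$. Then $\|h\|=\eps$ and $\langle v,h\rangle=\eps d_0^{1-1/r}=\eps L$. Since $\bar f\le\sum_u\max_ag_{u,a}$,
\[
f_j(\xi+h)\ge\sum_ug_{u,a_u}(\xi)+\eps L\ge\bar f(\xi)-N\kappa M^2+\eps L\ge\bar f(\xi)+(1-1/M)\eps L .
\]
Move every balanced observation in this way. Leave the others in place, where $F(x,\xi)\ge\bar f(\xi)-2B\eps L$. This displacement is admissible for every $p$. Hence, for all $x\in\Sigma_k$ and $M$ large,
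\begin{equation}\label{eq:lower}
J_\eps(x)\ge\bar J+\eps L\big(1-2Bx_j-(2B+2)M^{-1/2}\big)\ge\bar J+\eps L(1-2Bx_j-\delta/4).
\end{equation}
Together, \eqref{eq:upper} and \eqref{eq:lower} give $\Gap(x)\ge1-3\delta/4-2Bx_j$. Consequently,
\[
\Gap(x)\le1-\delta\quad\Longrightarrow\quad x_j\ge\frac{\delta}{8B}\ge\frac1{k_0}.
\]

\medskip\noindent\textbf{Step 6: Finding a satisfying assignment.}
Suppose that an algorithm performs task (i). Run it on $F$ and a fresh sample, and form the list $\{l:\hat x_l\ge1/k_0\}$, taken to be empty if $\hat x\notin\Sigma_k$. The list has at most $k_0$ elements. If $\varphi_j$ is the only satisfiable formula, it contains $j$ with probability at least $2/3-0.05>0.6$. Repeat the whole experiment independently $t$ times, and keep the indices that appear in more than half of the lists. At most $2k_0$ indices remain, and $j$ is among them with probability $1-e^{-\Omega(t)}$.

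Now let $\varphi$ have exactly one satisfying assignment. We maintain at most $2k_0$ candidates for a prefix of that assignment, starting from the empty prefix. Extend each candidate by one bit in both ways and substitute it into $\varphi$. Add unsatisfiable formulas, if necessary, to obtain $k=4k_0$ formulas. If the true prefix was a candidate, exactly one of them is satisfiable. The procedure above then reduces the number of candidates to at most $2k_0$ and keeps the true one with probability $1-e^{-\Omega(t)}$. Taking $t$ logarithmic in the number of variables, the final list contains the satisfying assignment with probability at least $1/2$. We check its members directly.

By Theorem~\ref{thm:VV} and repetition, satisfiability can thus be decided in polynomial time with one-sided error, given random bits and samples from the $\PP_d$. Expected running times are turned into worst-case bounds by aborting long runs. If the model is samplable, we conclude that $\mathrm{NP}=\mathrm{RP}$.

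For a general model we use the argument of \citet{Adleman}. Given an input length, draw in advance polynomially many random bits, and polynomially many observations for each dimension up to a polynomial bound. After enough repetitions, a union bound shows that one outcome of this draw gives the correct answer for all formulas of that length. Only polynomially many of its symbols can be read. They form an advice string, so $\mathrm{NP}\subseteq\mathrm{P/poly}$.

\medskip\noindent\textbf{Step 7: Task (ii).}
Carry out Steps 1--4 for a single formula and take $f_1$ as the loss, so that $\bar J=J_0$. Suppose that $\mathcal{E}$ occurs. If the formula is unsatisfiable, \eqref{eq:flat} gives $J_\eps-J_0\le\delta\eps L/4$. If it is satisfiable, the displacement of Step~5 gives $J_\eps-J_0\ge(1-\delta/4)\eps L$. Here $\delta$ may be chosen as small as we like, so any constant-factor estimate decides satisfiability with probability at least $0.6$. Majority voting and the argument of Step~6 give $\mathrm{NP}\subseteq\mathrm{P/poly}$. For a samplable model they give $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$ \citep{Ko}.
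\end{proof}

\subsection{Guarantees below the Threshold}

We now show that the exponent in Assumption~\ref{ass:hard} cannot be improved. The analysis of \citet{GCK} requires a bound on the probability of lying near a kink of the loss, and the functions \eqref{eq:LP} can have exponentially many pieces. Convexity lets us replace that requirement by a condition on $\PP$ alone.

\begin{assumption}\label{ass:easy}
The set $\X\subseteq\R^k$ is compact and convex, with Euclidean diameter $\Delta$. The loss is convex and $L$-Lipschitz in $\xi$. It is convex and $K$-Lipschitz in $x$ for the Euclidean norm. The distribution $\PP$ has a continuously differentiable density $\varrho$ with
\[
\Lambda:=\int_{\R^d}\|\nabla\varrho(\xi)\|_*\,d\xi<\infty .
\]
\end{assumption}

In the next theorem the scenarios are $\zeta_j=\hxi_j$, $j\in[m]$, with equal weights and arbitrary choices of subgradients.

\begin{theorem}[Accuracy of scenario-based regularization]\label{thm:easy}
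Let Assumption~\ref{ass:easy} hold, let $\delta,\beta\in(0,1)$, and put $\alpha=(\delta/4)^q$. Suppose that
\[
\eps\Lambda\le\frac{(\delta/4)^{2q-1}}{4q}
\qquad\text{and}\qquad
n\ge m\ge\frac{32}{\alpha^2}\Big(k\log\Big(1+\frac{64qK\Delta}{\alpha\eps L}\Big)+\log\frac8\beta\Big).
\]
Then the following statements hold with probability at least $1-\beta$.
\begin{enumerate}
\item[(i)] For all $x\in\X$, $\ |J_\eps(x)-J_0(x)-\eps\hR_m(x)|\le\delta\eps L/2$. In particular, every minimizer of \eqref{eq:SBR} has $\Gap\le\delta$.
\item[(ii)] Suppose that $\X$ contains a ball of radius $\Delta_0$, and that a point of $\X$ and a separation oracle are given. An ellipsoid method finds $\hat x\in\X$ with $\Gap(\hat x)\le\delta$ in
\[
O\Big(k^2\log\Big(\frac{\Delta}{\Delta_0}\Big(2+\frac{K\Delta}{\delta\eps L}\Big)\Big)\Big)
\]
iterations. Each iteration evaluates $F$ and a subgradient at $2n$ points.
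\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:easy}. For a program \eqref{eq:LP} over a rational polytope, each evaluation is a linear program. One works in the affine hull of $\X$, and using $\delta/2$ in place of $\delta$ leaves room for the usual rounding \citep{GLS}. The method then runs in polynomial time. It does not need the mixed-integer reformulations of \citet{FJ}, although the objective \eqref{eq:SBR} is in general nonconvex and discontinuous.

\section{Applications}\label{sec:applications}

\subsection{Gaussian Data and the Choice of Radius}

\begin{corollary}[The threshold]\label{cor:gauss}
Consider a data model with $\PP_d=\mathcal{N}(0,I_d)$, programs \eqref{eq:LP} over rational polytopes, and a fixed $\delta\in(0,1)$.
\begin{enumerate}
\item[(i)] Suppose that $\eps_d=o(d^{1/r-1})$. There is $m=O(k\log(2+K\Delta/(\eps L)))$ such that, if $d$ is large and $n\ge m$, both SBR-SAA with $m$ scenarios and a polynomial-time algorithm achieve $\Gap\le\delta$ with probability at least $0.99$.
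\item[(ii)] Suppose that $\eps_d\ge d^{1/r-1+\gamma}$ for some $\gamma>0$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm achieves $\Gap\le1-\delta$ with probability $2/3$ on every program. This remains true when $k$ and $K\Delta/(\eps L)$ are bounded by constants that depend only on $p$ and $\delta$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $\Lambda=\E\|\xi\|_s\le(d\,\E|\xi_1|^s)^{1/s}=O(d^{1-1/r})$, so Theorem~\ref{thm:easy} gives (i). Since $\E\|\xi\|_\infty\le\sqrt{2\log(2d)}$, Assumption~\ref{ass:hard} holds in (ii) with exponent $\gamma/2$. The programs in the proof of Theorem~\ref{thm:hard} have $K\le2B\eps L$ and $\Delta=\sqrt2$.
\end{proof}

The best gap achievable in polynomial time therefore jumps from $0$ to $1$. The exponent at which this happens depends on the ground norm and not on the order $p$. For $\eps\asymp n^{-1/2}$, the jump occurs at $n=d^{1+o(1)}$ for the Euclidean norm and at $n=d^{2+o(1)}$ for the maximum norm. A radius $n^{-1/d}$, which is the rate in the finite sample guarantees of \citet{MEK} and \citet{FJ}, lies on the hard side for every polynomial sample size.

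These are asymptotic statements about the whole class \eqref{eq:LP}, and the constants in the reduction are very large. They do not make a particular structured model, such as a separable newsvendor problem, hard. They also concern the WDRO objective, and not the out-of-sample cost under $\PP$.

\subsection{Representative and Adverse Scenarios}

\citet{FJ} select scenarios by clustering the sample or by collecting past crises. Both rules are independent of the loss. Above the threshold all such rules can fail, and no complexity assumption is needed to show it. As in their applications, the regularizer here uses the subgradient of largest norm.

\begin{proposition}\label{prop:adverse}
Fix $c,\gamma>0$ and $\delta\in(0,1)$. For infinitely many $d$ and every rational $\eps>0$, there is a random program \eqref{eq:LP} with $\X=[0,1]$ and $\mathrm{poly}(d)$ variables and constraints that has the following property. Fix any sample and any scenario set, with at most $d^c$ points in total, all of maximum norm at most $\eps d^{1/s-\gamma}$. With probability $1-o(1)$, the unique solution of SBR-SAA is $x=0$, for all weights and all values of the regularization parameter, and $\Gap(0)\ge1-\delta$.
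\end{proposition}

\begin{proof}
Use the parameters in the proof of Theorem~\ref{thm:hard}, with $N=1$ and an integer $\nu>c(\lambda+2)$. By \eqref{eq:kappa} and Theorem~\ref{thm:gadget}, with probability $1-o(1)$ all the given points are balanced and property (ii) of that theorem holds. Let $f=\frac1M\sum_{a\in[M]}g_{1,a}$. As in Step~3, its Lipschitz modulus is at most $(1/M+\theta_M)^{1/\max\{s,2\}}L=o(L)$. Define
\[
F(x,\xi)=\kappa x+\max\{f(\xi),\ g_{1,1}(\xi)-2\kappa M^2-2B\eps L_0x\},
\]
which has Lipschitz modulus $L$ in $\xi$.

In a neighborhood of a balanced point, $F(x,\xi)=\kappa x+f(\xi)$ for all $x\in[0,1]$. The SBR-SAA objective is therefore $\kappa x$ plus a constant, and its unique minimizer is $0$. The two estimates of Step~5 give
\[
J_\eps(0)\ge J_0(0)+\eps L-3\kappa M^2,\qquad J_\eps(1)\le J_0(0)+\kappa+o(\eps L)+\delta\eps L/4 .
\]
Since $\kappa M^2\le\eps L/M^2$, we obtain $\Gap(0)\ge1-\delta$ for large $M$.
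\end{proof}

\appendix

\section{Detailed construction of the noise-cancelling functions}\label{app:gadget}

This appendix proves Theorem~\ref{thm:gadget}. The functions are built level by level on a tree. Each level multiplies the number of variables by $\log_2M$, but multiplies the spread of the function values only by a constant.

The construction draws on several earlier ideas. Maxima of superpolynomially many random linear functions are very sensitive to small displacements; this underlies the convex bodies of \citet{Nazarov} and is related to the multiple valleys studied by \citet{Chatterjee}. To keep the size polynomial we use recursion, as in concatenated codes \citep{Forney} and in noise-sensitive monotone functions \citep{MO}. The random intercepts are a discrete form of the Gumbel-max trick; see \citet{HJ}.

\begin{lemma}[Concentration of a perturbed maximum]\label{lem:max}
Let $M=2^b$ be sufficiently large. Let $Y$ satisfy $\E\,4^{|Y|}\le M^{1/4}$. Let $\Gamma$ be an independent nonnegative integer variable with $\Pr(\Gamma\ge t)=2^{-t}$ for $t=0,1,\dots$. If $Z$ is the maximum of $M$ independent copies of $Y+\Gamma$, and $\bar Z=\log_2(M\,\E\,2^Y)$, then
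\[
\E\,2^{|Z-\bar Z|/2}\le8 .
\]
\end{lemma}

\begin{proof}
For every real $t$ we have $\frac12\min\{1,2^{-t}\}\le\Pr(\Gamma\ge t)\le2^{-t}$. A union bound gives
\[
\Pr(Z\ge\bar Z+u)\le M\,\E\,2^{Y-\bar Z-u}=2^{-u}.
\]

For the lower tail, let $0\le u\le b/2$ and $V=2^{Y-\bar Z+u}$. Then $\E V=2^u/M\le M^{-1/2}$. By Jensen's inequality,
\[
\frac{\E V^2}{(\E V)^2}=\frac{\E\,4^Y}{(\E\,2^Y)^2}\le\E\,4^Y\cdot\E\,4^{-Y}\le M^{1/2},
\]
so $\E V^2\le\E V$. Since $\min\{1,V\}\ge V-V^2/4$,
\[
\Pr(Y+\Gamma\ge\bar Z-u)\ge\tfrac12\,\E\min\{1,V\}\ge\frac{2^u}{4M}.
\]
Hence $\Pr(Z<\bar Z-u)\le\exp(-2^u/4)\le2\cdot2^{-u}$.

Let $T=\{Z<\bar Z-b/2\}$. The two tail bounds give $\Pr(\{|Z-\bar Z|>u\}\setminus T)\le3\cdot2^{-u}$ for all $u\ge0$. Therefore
\[
\E\big[2^{|Z-\bar Z|/2}\mathbf{1}_{T^c}\big]\le1+\int_0^\infty\frac{\log 2}{2}\,2^{u/2}\cdot3\cdot2^{-u}\,du=4 .
\]
Finally, $Z$ is at least the first copy of $Y$, so $\E\,2^{\bar Z-Z}\le M\,\E\,2^Y\,\E\,2^{-Y}\le M^{5/4}$. Also $\Pr(T)\le\exp(-\sqrt M/4)$. By the Cauchy--Schwarz inequality, $T$ contributes at most $M^{5/8}\exp(-\sqrt M/8)$, which is below $4$ for large $M$.
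\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gadget}]
\textbf{Step 1: The construction.}
Write $M=2^b$ and set
\[
D=\Big\lfloor\frac{\lambda b}{\log_2b}\Big\rfloor,\qquad d_1=Mb^D,\qquad C=16(\lambda+\nu+4),\qquad\tau_\ell=C^\ell M .
\]
Then $M^\lambda/b\le b^D\le M^\lambda$, so $d_1\in[M^\lambda,M^{\lambda+1}]$. Consider the complete $b$-ary tree of depth $D$. It has $b^D$ leaves and at most $M^\lambda$ internal nodes. Give each leaf $w$ its own block $z^w\in\R^M$ of coordinates of $z$.

Let $\chi_1,\dots,\chi_M\in\{-1,1\}^M$ be the mutually orthogonal rows of the Sylvester--Hadamard matrix. At a leaf $w$ define
\[
G_{w,a}(z)=\langle\chi_a,z^w\rangle,\qquad a\in[M].
\]
Now let $w$ have height $\ell\ge1$ and children $w_1,\dots,w_b$. For every $(a,i)\in[M]^2$, draw a uniformly random word $\sigma^{w,a,i}\in[M]^b$ and a variable $\Gamma^{w,a,i}$ distributed as in Lemma~\ref{lem:max}. All draws are independent. Define
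\begin{equation}\label{eq:recursion}
G_{w,a}(z)=\max_{i\in[M]}\Big\{\sum_{l=1}^bG_{w_l,\,\sigma^{w,a,i}_l}(z)+\tau_\ell\,\Gamma^{w,a,i}\Big\}.
\end{equation}
The functions $G_a$ are those at the root.

\medskip\noindent\textbf{Step 2: Property (i).}
The children of a node depend on disjoint coordinates. Expanding \eqref{eq:recursion} therefore expresses $G_{w,a}$ as a maximum of affine functions whose slopes are sign vectors on the $Mb^\ell$ coordinates below $w$. Call the set of these slopes $S_{w,a}$.

Introduce a variable $y_{w,a}$ for each node and label. Impose $y_{w,a}\ge\langle\chi_a,z^w\rangle$ at the leaves, and
\[
y_{w,a}\ge\sum_{l=1}^by_{w_l,\,\sigma_l^{w,a,i}}+\tau_\ell\Gamma^{w,a,i}\qquad(i\in[M])
\]
at the internal nodes. By induction, every solution has $y_{w,a}\ge G_{w,a}(z)$. Equality throughout is a solution, and the root variables can be increased freely. This is the required system. It has $O(M^{\lambda+2})$ inequalities and is generated in expected time $\mathrm{poly}(M)$.

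\medskip\noindent\textbf{Step 3: Property (ii).}
Let $I=\lambda+\nu+5$. Two independent words agree in at least $I$ positions with probability at most $\binom bIM^{-I}\le M^{1-I}$. There are at most $M^4$ pairs of words at each internal node. Thus, with probability at least $1-M^{\lambda+5-I}=1-M^{-\nu}$, any two words drawn at the same node agree in fewer than $I$ positions.

On this event we claim that, at every node $w$ of height $\ell$,
\[
\langle v,v'\rangle\le\frac{\ell I}{b}\,Mb^\ell\qquad\text{for }a\ne a',\ v\in S_{w,a},\ v'\in S_{w,a'} .
\]
At a leaf the inner product is zero. At an internal node, $v$ and $v'$ are concatenations of slopes of the children, with labels given by two separately drawn words. Fewer than $I$ children receive equal labels, and each of them contributes at most $Mb^{\ell-1}$. By induction, each other child contributes at most $((\ell-1)I/b)Mb^{\ell-1}$. Summing proves the claim. At the root we obtain (ii) with
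\[
\theta_M=DI/b\le\lambda I/\log_2b\to0 .
\]

\medskip\noindent\textbf{Step 4: An invariant for the values.}
Fix $z\in[-1,1]^{d_1}$ and omit it from the notation. For each node $w$ of height $\ell$ we construct an event $\mathcal{E}_w$ and a random center $\bar G_w$. Both will depend only on the draws in the subtree of $w$, and they will satisfy
\begin{equation}\label{eq:invariant}
\E\Big[2^{|G_{w,a}-\bar G_w|/(2\tau_\ell)}\,\mathbf{1}_{\mathcal{E}_w}\Big]\le8\qquad\text{for every }a\in[M].
\end{equation}
At a leaf, $|G_{w,a}|\le M=\tau_0$. We take $\bar G_w=0$ and let $\mathcal{E}_w$ be the sure event.

Let $w$ be internal, and suppose that \eqref{eq:invariant} holds at its children. Let $\mathcal{F}$ be the $\sigma$-algebra generated by the draws in their subtrees, and let $\mathcal{E}'_w=\bigcap_l\mathcal{E}_{w_l}$. For an independent uniform word $\sigma$, put
\[
X=\sum_{l=1}^b\big(G_{w_l,\sigma_l}-\bar G_{w_l}\big).
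\]
The subtrees of the children are independent. Conditioning on $\sigma$ and applying \eqref{eq:invariant} to each child gives
\[
\E\big[2^{|X|/(2\tau_{\ell-1})}\mathbf{1}_{\mathcal{E}'_w}\big]\le8^b=M^3 .
\]
Define the $\mathcal{F}$-measurable event
\[
\mathcal{E}_w=\mathcal{E}'_w\cap\Big\{\E\big[2^{|X|/(2\tau_{\ell-1})}\,\big|\,\mathcal{F}\big]\le M^{\lambda+\nu+4}\Big\}.
\]
By Markov's inequality,
\begin{equation}\label{eq:fail}
\Pr(\mathcal{E}'_w\setminus\mathcal{E}_w)\le M^{-\lambda-\nu-1}.
\end{equation}

Let $Y=X/\tau_\ell$, so that $4^{|Y|}=(2^{|X|/(2\tau_{\ell-1})})^{4/C}$. On $\mathcal{E}_w$, Jensen's inequality gives
\[
\E[4^{|Y|}\mid\mathcal{F}]\le M^{4(\lambda+\nu+4)/C}=M^{1/4}.
\]
By \eqref{eq:recursion}, conditionally on $\mathcal{F}$, the variable $(G_{w,a}-\sum_l\bar G_{w_l})/\tau_\ell$ is the maximum of $M$ independent copies of $Y+\Gamma$. This conditional law is the same for every $a$, which is why one center serves all labels. Set
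\[
\bar G_w=\sum_l\bar G_{w_l}+\tau_\ell\log_2\big(M\,\E[2^Y\mid\mathcal{F}]\big).
\]
Lemma~\ref{lem:max}, applied conditionally on $\mathcal{F}$ on the event $\mathcal{E}_w$, proves \eqref{eq:invariant} at $w$.

\medskip\noindent\textbf{Step 5: Property (iii).}
If the event at the root fails, then $\mathcal{E}'_w\setminus\mathcal{E}_w$ occurs at some internal node. By \eqref{eq:fail}, this has probability at most $M^{-\nu-1}$. For each $a$, \eqref{eq:invariant} and Markov's inequality give
\[
\Pr\big(\{|G_a-\bar G_{\rm root}|>2(\nu+2)b\tau_D\}\cap\mathcal{E}_{\rm root}\big)\le8M^{-\nu-2}.
\]
Take a union bound over $a\in[M]$. Except with probability $9M^{-\nu-1}\le M^{-\nu}$,
\[
\max_aG_a-\min_aG_a\le4(\nu+2)\,b\,C^DM .
\]
Since $C^D\le M^{\lambda\log_2C/\log_2b}=M^{o(1)}$, the right side is at most $M^2$ for large $M$.
\end{proof}

\section{Proof of Theorem~\ref{thm:easy}}\label{app:easy}

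In the next two lemmas, expectations are taken under $\PP$, and $\Lambda$ is as in Assumption~\ref{ass:easy}.

\begin{lemma}\label{lem:compare}
Let $u,w:\R^d\to\R$ be Lipschitz, with $w$ convex and $0\le w-u\le c$. Then $\E\|\nabla w\|_*\le\E\|\nabla u\|_*+c\Lambda$.
\end{lemma}

\begin{proof}
Mollifying $u$ and $w$ with a common kernel preserves the hypotheses, and the gradients converge boundedly almost everywhere. We may thus assume that both functions are smooth, with bounded first and second derivatives.

Let $\psi$ be a mollification of $\|\cdot\|_*$. It is smooth and convex, has bounded Hessian, and satisfies $\|\nabla\psi\|\le1$. The field $V=\nabla\psi(\nabla w)$ has
\[
\operatorname{div}V=\operatorname{tr}\big(\nabla^2\psi(\nabla w)\,\nabla^2w\big)\ge0,
\]
since both matrices are positive semidefinite. Convexity of $\psi$ and integration by parts give
\[
\E[\psi(\nabla w)-\psi(\nabla u)]\le\int\langle V,\nabla(w-u)\rangle\varrho
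=-\int(w-u)\big(\varrho\operatorname{div}V+\langle V,\nabla\varrho\rangle\big)\le c\Lambda .
\]
There is no boundary term, because $(w-u)V\varrho$ and its first derivatives are integrable. Let $\psi$ converge uniformly to $\|\cdot\|_*$.
\end{proof}

\begin{lemma}\label{lem:slopes}
Let $f$ be convex and $L$-Lipschitz, let $t>0$, and define
\[
f^+(\xi)=\max_{\|h\|\le t}f(\xi+h),\quad f^-(\xi)=\min_{\|h\|\le t}f(\xi+h),\quad S^+=\frac{f^+-f}{t},\quad S^-=\frac{f-f^-}{t}.
\]
Then $0\le S^-(\xi)\le\|g\|_*\le S^+(\xi)\le L$ for every $g\in\partial f(\xi)$, and $\E[S^+-S^-]\le2tL\Lambda$.
\end{lemma}

\begin{proof}
The pointwise bounds follow from the subgradient inequality and the Lipschitz property. The functions $f^\pm$ are convex and $L$-Lipschitz. Let $\xi$ be a point at which both are differentiable.

If $h$ attains $f^+(\xi)$ and $v\in\partial f(\xi+h)$, then $v$ is a subgradient of $f^+$ at $\xi$, and $f(\xi)\ge f^+(\xi)-\langle v,h\rangle$. Hence $S^+(\xi)\le\|\nabla f^+(\xi)\|_*$. Next, whenever $\|h\|\le t$,
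\[
f(\xi)\ge f^-(\xi+h)\ge f^-(\xi)+\langle\nabla f^-(\xi),h\rangle .
\]
Hence $S^-(\xi)\ge\|\nabla f^-(\xi)\|_*$. Apply Lemma~\ref{lem:compare} with $w=f^+$, $u=f^-$ and $c=2tL$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:easy}]
\textbf{Step 1: Uniform convergence.}
Let $t=B_\delta\eps\ge\eps$. Define $S^\pm(x,\xi)$ by applying Lemma~\ref{lem:slopes} to $F(x,\cdot)$, and let $\Phi^\pm=(S^\pm/L)^q\in[0,1]$. By that lemma and the hypothesis on $\eps\Lambda$,
\[
\E[\Phi^+(x,\xi)-\Phi^-(x,\xi)]\le2qt\Lambda\le\alpha/2\qquad\text{for all }x\in\X .
\]
The functions $\Phi^\pm$ are $2qK/(\eps L)$-Lipschitz in $x$. Take a net of $\X$ with radius $\alpha\eps L/(32qK)$ and at most $(1+64qK\Delta/(\alpha\eps L))^k$ points.

At each point of the net, consider the four empirical means of $\Phi^+$ and $\Phi^-$ over the first $m$ observations and over all $n$ observations. By Hoeffding's inequality, each differs from its expectation by more than $\alpha/8$ with probability at most $2e^{-m\alpha^2/32}$. Passing to a nearest point of the net changes $\Phi^\pm$ by at most $\alpha/16$. Thus, with probability at least $1-\beta$, all four means are within $\alpha/4$ of their expectations for every $x\in\X$. We work on this event.

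Let $\widehat S(x)=(\frac1n\sum_iS^+(x,\hxi_i)^q)^{1/q}$. For any choice of subgradients, the numbers $(\hR_m/L)^q$, $(\hR_n/L)^q$ and $(\widehat S/L)^q$ lie in the interval $[\E\Phi^--\alpha/4,\ \E\Phi^++\alpha/4]$, whose length is at most $\alpha$. Since $|y-y'|^q\le|y^q-y'^q|$ for $y,y'\ge0$,
\begin{equation}\label{eq:close}
\hR_m(x),\ \hR_n(x)\ \text{and}\ \widehat S(x)\ \text{differ pairwise by at most }\delta L/4 .
\end{equation}

\medskip\noindent\textbf{Step 2: Proof of (i).}
Fix $x$, and let $g_i$ be the subgradients that define $\hR_n(x)$. The equality case of H\"older's inequality gives explicit vectors $h_i$, forming an admissible displacement, with $\frac1n\sum_i\langle g_i,h_i\rangle=\eps\hR_n(x)$. Define the convex function
\[
\Psi_x(x')=\frac1n\sum_{i=1}^nF(x',\hxi_i+h_i).
\]
Admissibility and convexity in $\xi$ give
\begin{equation}\label{eq:Psi}
\Psi_x\le J_\eps\ \text{ on }\X,\qquad\Psi_x(x)\ge J_0(x)+\eps\hR_n(x).
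\end{equation}

For an upper bound, convexity gives $F(x,\xi+h)-F(x,\xi)\le\|h\|S^+(x,\xi)$ when $\|h\|\le t$. For longer $h$ the increment is at most $L\|h\|$. By H\"older's inequality, \eqref{eq:tail} and \eqref{eq:Psi},
\begin{equation}\label{eq:sandwich}
\eps\hR_n(x)\le J_\eps(x)-J_0(x)\le\eps\widehat S(x)+\delta\eps L/4 .
\end{equation}
Together with \eqref{eq:close}, this proves (i).

\medskip\noindent\textbf{Step 3: Proof of (ii).}
By \eqref{eq:close}--\eqref{eq:sandwich},
\begin{equation}\label{eq:tight}
J_\eps(x)\le\Psi_x(x)+\delta\eps L/2\qquad\text{for all }x\in\X .
\end{equation}
Start the ellipsoid method from the ball of radius $\Delta$ around the given point of $\X$. At a center $x\notin\X$, use the separation oracle. At a center $x\in\X$, compute $\Psi_x(x)$ and a subgradient $g$ of $\Psi_x$ at $x$, and keep the half-space $\{x':\langle g,x'-x\rangle\le0\}$. Return the feasible center $\hat x$ with the smallest value of $\Psi_x(x)$.

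If $g=0$ at some center $x$, then $\Psi_x(x)\le\min_\X J_\eps$ by \eqref{eq:Psi}. In that case we stop, and \eqref{eq:tight} gives the result.

Otherwise, let $x^*$ minimize $J_\eps$ over $\X$, and set
\[
\vartheta=\min\{1,\delta\eps L/(2K\Delta)\},\qquad\X'=x^*+\vartheta(\X-x^*)\subseteq\X .
\]
Since $J_\eps$ is $K$-Lipschitz, $J_\eps\le J_\eps(x^*)+\delta\eps L/2$ on $\X'$. Each iteration multiplies the volume of the ellipsoid by at most $e^{-1/(2k+2)}$. After $O(k^2\log(2\Delta/(\vartheta\Delta_0)))$ iterations, this volume is smaller than that of $\X'$. Some $x'\in\X'$ has then been cut off. As $x'\in\X$, the cut was made at a feasible center $x$, and so $\Psi_x(x)\le\Psi_x(x')\le J_\eps(x')$. By \eqref{eq:tight} and the choice of $\hat x$,
\[
J_\eps(\hat x)\le\Psi_{\hat x}(\hat x)+\delta\eps L/2\le J_\eps(x')+\delta\eps L/2\le J_\eps(x^*)+\delta\eps L .\qedhere
\]
\end{proof}

\end{document}
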